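\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\VJ}{\widehat{V}_J}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\bf Bounding the error of regression estimates\\ in two-stage experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage experiments are usually analyzed by regression, with standard errors clustered by household. Basse and Feller showed that this analysis is conservative in every finite population when households have equal size and no covariate coefficients are fitted. Otherwise the regression estimate is generally biased, and its usual justification is asymptotic. We give a finite-sample guarantee for arbitrary household sizes, household-level covariates and potential outcomes. First, the household jackknife, times a constant known at the design stage, is conservative for the mean squared error about the causal effect, bias included. With equal arms, and after a degrees-of-freedom correction, the constant is one for all household sizes. It remains one with covariates if the squared leverages sum to at most about $\log 2$. Second, a refinement without covariates reduces exactly to the Basse--Feller estimator under equal weights. Third, the constant is asymptotically sharp without covariates, and in the worst case as the number of covariates grows. For the Philadelphia attendance study, the guarantee adds less than one percent to the jackknife standard error.
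\end{abstract}

\section{Introduction}

Treating one person often changes the outcomes of the people who live with them. A two-stage experiment measures such spillovers by randomizing households and then randomizing individuals within the treated households (Hudgens and Halloran, 2008).

Basse and Feller (2018) established two exact results for this design. Their Theorem 5.1 gives a conservative variance estimator for unbiased, inverse probability weighted estimates of the primary and spillover effects. Their Theorem 6.1 shows that, with equal household sizes, individual-level regression with clustered HC2 standard errors reproduces this analysis. (We use the numbering of the arXiv version.) They also discuss normalizing the weights, post-stratifying and adjusting by regression, all of which can improve precision. Neither theorem covers these estimators, which have a finite-sample bias of the kind emphasized by Freedman (2008).

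Later work follows three lines. The first gives exact results for unbiased estimators. Jiang et al.\ (2023) extend the HC2 equivalence for household-weighted estimands. Mukerjee and Dasgupta (2022) remove the excess of the Horvitz--Thompson variance estimator under constant effects. Harshaw et al.\ (2026) and Klosin and Roth (2026) treat general designs. The second line justifies regression with unequal sizes and covariates asymptotically (Lin, 2013; Su and Ding, 2021; Zhao and Ding, 2022). The third concerns the jackknife, whose upward bias goes back to Efron and Stein (1981); see Bloznelis and G\"otze (2001) for finite populations. Hansen (2022) proves that the cluster jackknife is conservative in a correctly specified linear model. Closest to our work, Park and Wager (2026) give design-based jackknife bounds on the variance of general estimators.

A variance bound describes how far an estimate falls from its own expectation. It leaves open how far the estimate falls from the causal effect. One response is to estimate the bias separately (Chang et al., 2024). We show that, up to a known constant, the jackknife already accounts for it.

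We make three contributions. First, we prove that a known multiple of the household jackknife is conservative for the \emph{mean squared error} of the usual regression estimate. There are no conditions on outcomes or household sizes, and assignments with empty post-strata are included. The proof writes the bias as a covariance with a Gram determinant, following Hartley and Ross (1954) for ratios and Derezi\'nski and Warmuth (2018) for least squares. The new step is to bound this covariance by the part of the expected jackknife that the variance does not use.

Second, without covariates we give a smaller, nonnegative estimator with the same guarantee. It equals the estimator of Basse and Feller under equal weights, so their inequality is a special case.

Lastly, we show how far these results can be improved. We give matching lower bounds for the multiplier, and we determine when a conservative estimator can be exact under constant effects.

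Sections~\ref{s:setup} and~\ref{s:reg} describe the design and the regression. Section~\ref{s:var} states the guarantees, and Section~\ref{s:sharp} gives their limits. Section~\ref{s:data} evaluates them for the attendance study that motivated Basse and Feller, and Section~\ref{s:disc} lists open questions. Proofs are collected in the supplementary materials at the end.

\section{Setup and assumptions}\label{s:setup}

\subsection{Potential outcomes and assignment mechanism}

There are $N$ households, and household $i$ has $n_i\ge2$ members. A uniformly random set $S_1$ of $N_1$ households is treated, and the set $S_0$ of the other $N_0$ households is the control arm. Write $H_i=1$ if $i\in S_1$ and $H_i=0$ otherwise, and let $e_h=N_h/N$. Independently in each treated household, one uniformly chosen member receives the treatment.

Under partial and stratified interference, member $j$ has three fixed potential outcomes: $Y_{ij}(1,1)$ if treated, $Y_{ij}(1,0)$ if another member is treated, and $Y_{ij}(0,0)$ in a control household. We call these three conditions \emph{cells}, and write $\overline Y_i(h,z)$ for household averages. All expectations are over the randomization.

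\subsection{Estimands}

Fix weights $p_i>0$ that sum to one, and write $p(S)=\sum_{i\in S}p_i$. Household weighting is $p_i=1/N$, and individual weighting is $p_i=n_i/\sum_l n_l$. Let $b_i=\overline Y_i(0,0)$. Let $a_i=\overline Y_i(1,1)$ for the primary effect and $a_i=\overline Y_i(1,0)$ for the spillover effect. In both cases the estimand is
\[
\tau=\sum_{i=1}^N p_i(a_i-b_i).
\]
Let $A_i$ be the observed mean in the relevant cell when household $i$ is treated. We may draw the second stage for all households in advance. Then the $A_i$ are independent of each other and of $H$, with means $a_i$ and variances that we denote by $\sigma_i^2$. Our upper bounds use nothing else about the second stage. They therefore also hold without stratified interference, with $a_i$ defined as $\E A_i$.

\subsection{Covariates}

Each household has covariates $x_i\in\mathbb R^{d-1}$, centered so that $\sum_ip_ix_i=0$. The case $d=1$ means no covariates. Put $\tilde x_i=(1,x_i^t)^t$ and $G(S)=\sum_{i\in S}p_i\tilde x_i\tilde x_i^t$, and let $G=G(\{1,\dots,N\})$. We assume the following throughout.

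\begin{assumption}[Enough households]
$G$ is nonsingular and $\min(N_1,N_0)\ge\max(d,2)$.
\end{assumption}

The full-sample leverages and their sum of squares are
\[
\ell_i=p_i\tilde x_i^tG^{-1}\tilde x_i,\qquad \kappa=\sum_{i=1}^N\ell_i^2 .
\]

\section{Regression-based estimation}\label{s:reg}

\subsection{Individual-level regression}

We regress the observed outcomes on $\tilde x_i$, with separate coefficients for each cell. The members of household $i$ who fall in a given cell share the weight $p_i$ equally. The estimate $\htau$ is the difference between the two relevant intercepts.

Equivalently, for a nonempty set $S$ let $m(S;a)$ be the intercept $\mu$ that, together with $\theta$, minimizes $\sum_{i\in S}p_i(a_i-\mu-x_i^t\theta)^2$. If the minimizer is not unique, we take the one with $\theta$ of least norm. Then $m(S;a)$ is linear in $a$, and
\[
\htau=m(S_1;A)-m(S_0;b),\qquad \MSE=\E(\htau-\tau)^2 .
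\]
With $d=1$ this is the H\'ajek estimator. Indicators of size classes give its post-stratified version, and general covariates give the fully interacted regression. Taking equal weights and multiplying outcomes by relative household size gives the Horvitz--Thompson estimator and its covariate-adjusted versions.

\subsection{Household jackknife}

Let $\htau_{(-i)}$ be the estimate after household $i$ is deleted, with the centering of the covariates held fixed. Define
\[
J_h=\sum_{i\in S_h}(\htau-\htau_{(-i)})^2,\qquad
\VJ=\Big(1+\frac1{N_0}\Big)J_1+\Big(1+\frac1{N_1}\Big)J_0 .
\]
This is nonnegative, and it does not change when a constant is added to all outcomes in a cell. When every deleted fit has full rank, the usual deletion formula gives
\begin{equation}\label{e:hc3}
J_h=\sum_{i\in S_h}\frac{w_i^2\,\widehat\varepsilon_i^{\,2}}{(1-\widehat\ell_i)^2}.
\end{equation}
Here $w_i$ is the coefficient of household $i$ in its arm's intercept, $\widehat\varepsilon_i$ is its mean residual, and $\widehat\ell_i$ is its leverage within the arm. Thus $J_1+J_0$ is the clustered HC3 variance. Replacing the exponent in the denominator by one gives HC2, and by zero gives the uncorrected clustered variance.

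\section{Variance and mean squared error}\label{s:var}

\subsection{A conservative estimator}

The multiplier depends on how much the Gram determinants vary across assignments. Let
\[
L_h=\frac{\det G(S_h)}{\E\det G(S_h)} .
\]
For a function $g$ of $H$, write $\|g\|^2=\E g^2$. Let $g^{[s]}$ be its projection on the polynomials in $H$ of degree at most $s$ that are orthogonal to all polynomials of lower degree. The degrees run from $0$ to $\min(N_1,N_0)$. For $s\ge1$ put
\[
\gamma_s=\frac{s(N+1-s)}{N},\qquad
\alpha_s=\big\|(e_0L_1+e_1L_0)^{[s]}\big\|^2,\qquad
\beta_s=e_1e_0\big\|(L_1-L_0)^{[s]}\big\|^2 .
\]
Over this range $\gamma_s$ increases from $\gamma_1=1$. Since $L_h$ has degree at most $d$, we have $\alpha_s=\beta_s=0$ for $s>d$.

\begin{definition}[Design multiplier]
$\Lambda$ is the smallest $\lambda\ge1$ such that
\begin{equation}\label{e:lambda}
\sum_{s=1}^{d}\Big(\frac{\alpha_s}{\lambda\gamma_s-1}+\frac{\beta_s}{\lambda\gamma_s}\Big)\le1,
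\end{equation}
where $0/0=0$ and $c/0=\infty$ for $c>0$.
\end{definition}

The multiplier is determined by the weights, the covariates and the arm sizes. It does not involve any outcome.

\begin{theorem}[Conservative estimation of the mean squared error]\label{t:main}
For all household sizes, weights, covariates and potential outcomes, and for both the primary and the spillover effect,
\[
\E(\Lambda\VJ)\ \ge\ \E(\htau-\tau)^2 .
\]
\end{theorem}

The next result evaluates or bounds $\Lambda$, so that the projections need not be computed.

\begin{proposition}[Size of the multiplier]\label{p:size}
\leavevmode
\begin{enumerate}
\item[(a)] Let $d=1$, and put
\[
\eta=\frac N{N-1}\sum_i\Big(p_i-\frac1N\Big)^2\in[0,1),\qquad \delta=\frac{(N_1-N_0)^2}{N_1N_0}.
\]
Then $\Lambda$ is the larger root of $\lambda^2-(1+\eta+\delta\eta)\lambda+\eta=0$. In particular,
\[
\Lambda\le1+\frac{\delta\eta}{1-\eta}\qquad\text{and}\qquad\Lambda\le\max\Big(\frac{N_1}{N_0},\frac{N_0}{N_1}\Big).
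\]
\item[(b)] For every $d$,
\[
\Lambda\le e_0\exp\Big(\frac{N_0\,\kappa}{N_1-d+1}\Big)+e_1\exp\Big(\frac{N_1\,\kappa}{N_0-d+1}\Big).
\]
\item[(c)] If $N_1=N_0$, then $\Lambda=1$ whenever $d=1$ or
\begin{equation}\label{e:lev}
\kappa\le\Big(1-\frac{2(d-1)}N\Big)\log\Big(2-\frac2N\Big).
\end{equation}
\end{enumerate}
\end{proposition}

With equal arms, then, $1+2/N$ times the ordinary jackknife covers both the variance and the squared bias of the H\'ajek estimator. This is true even if one household contains most of the population. With covariates, the same conclusion needs only the check~\eqref{e:lev}. If all leverages are at most $Cd/N$, then $\kappa\le Cd^2/N$, so the check allows on the order of $\sqrt N$ covariates. Taking $p_i=1/N$ and $\sigma_i=0$ gives the same guarantee for Lin's estimator in a completely randomized experiment.

\subsection{Recovering the Neyman estimator}

With equal weights and no covariates, $\VJ$ exceeds the estimator of Basse and Feller by degrees-of-freedom factors. We now remove this difference. For $d=1$ let
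\[
C_h=\sum_{i\in S_h}\frac{w_i^2\,\widehat\varepsilon_i^{\,2}}{1-w_i},\qquad w_i=\frac{p_i}{p(S_h)},
\]
be the contribution of arm $h$ to HC2. With $p_{\max}=\max_ip_i$ and $u_h=p(S_h)/(N_hp_{\max})\in(0,1]$, define
\[
R_h=\Big(1+\frac1{N_{1-h}}\Big)J_h-\frac{u_h(2-u_h)}{N_{1-h}(N_h-1)p_{\max}}\,C_h,\qquad
\widehat V=\Lambda(R_1+R_0).
\]

\begin{theorem}[Estimated variance with varying household size]\label{t:neyman}
Let $d=1$. For all household sizes, weights and potential outcomes,
\[
0\le\widehat V\le\Lambda\VJ\qquad\text{and}\qquad \E\widehat V\ge\E(\htau-\tau)^2 .
\]
If $p_i=1/N$ for all $i$, then $\widehat V=s_1^2/N_1+s_0^2/N_0$, where $s_h^2$ is the sample variance of the observed household cell means in arm $h$.
\end{theorem}

Applied to rescaled outcomes, the equal-weight case is the inequality in Theorem 5.1 of Basse and Feller. With individual weights, Theorem~\ref{t:neyman} carries their guarantee for individual-level regression from equal household sizes to arbitrary ones.

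\subsection{Inference}

Suppose that $e_1$ stays away from zero and one, that $\kappa\to0$, and that with probability tending to one the fits have full rank, with $\max_i\widehat\ell_i\to0$ in probability. By~\eqref{e:hc3} and Proposition~\ref{p:size}(b), the ratio of $\Lambda\VJ$ to the uncorrected clustered variance then tends to one. The guarantee therefore has no first-order cost, and Wald intervals keep their usual asymptotic justification (Zhao and Ding, 2022). Like Neyman's inequality, our results concern expectations. They do not assert finite-sample coverage.

\section{Limits to improvement}\label{s:sharp}

\subsection{Failing to account for leverage}

Let $c_d(N_1,N_0)$ be the smallest constant $c$ such that $\MSE\le c\,\E\VJ$ for all household sizes, all sets of $d-1$ covariates and all potential outcomes, under individual weighting.

\begin{theorem}[Sharpness]\label{t:sharp}
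Use individual weights, for either effect. In (a) and (b), let $N\to\infty$ with $N_1/N\to e\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $d=1$. For each $\eta_0\in(0,1)$ there are populations with $\eta\to\eta_0$ and $\MSE/\E(\Lambda\VJ)\to1$. Moreover, $c_1\to\max\{e/(1-e),(1-e)/e\}$.
\item[(b)] As $d\to\infty$, both $\liminf_Nc_d$ and $\limsup_Nc_d$ equal
\[
\{1+o(1)\}\,\frac{e^{-d}+(1-e)^{-d}}{d}.
\]
\item[(c)] Let $N_1=N_0$ and $d=2$. For each $\kappa_0$ with $(2+\sqrt3)/4<\kappa_0<2$ there are populations with $N\to\infty$, $\kappa\to\kappa_0$ and $\lim \MSE/\E\VJ>1$.
\item[(d)] Let $d=1$ and fix $N_1,N_0$. The ratio $\E(C_1+C_0)/\Var(\htau)$ can be arbitrarily small.
\end{enumerate}
\end{theorem}

By (a), the multiplier is asymptotically exact at every allocation and every level of size dispersion. The upper bound in (b) comes from Theorem~\ref{t:main}, so that theorem also has the right worst-case growth in $d$, including the leading constant. By (c), the limit $\log2\approx0.69$ in~\eqref{e:lev} cannot be raised to $0.94$. Part (d) is a design-based counterpart of an observation of Hansen (2022): no multiple of HC2 that ignores household sizes is conservative.

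\subsection{Constant effects}

With equal weights, the estimator of Basse and Feller is exactly unbiased when household effects are constant. This property does not extend to the H\'ajek estimator in general, whatever variance estimator is used.

\begin{proposition}[Exactness under constant effects]\label{p:exact}
Let $d=1$ and consider the primary effect. The following are equivalent.
\begin{enumerate}
\item[(i)] Some statistic has expectation at least $\MSE$ for all potential outcomes, with equality whenever $a_i-b_i$ does not depend on $i$.
\item[(ii)] Either $N_1=N_0$ or all the $p_i$ are equal.
\end{enumerate}
\end{proposition}

We do not claim that the statistic constructed for equal arms is nonnegative.

\section{Student absenteeism in Philadelphia}\label{s:data}

The counts reported by Basse and Feller are enough to bound $\Lambda$ for their study. It has $N_1=2568$, $N_0=1308$ and $8654$ students. There are $3169$ households of size two, $557$ of size three, and $150$ of sizes four to seven. The last group contains $645$ students. Since $n^2\le11n-28$ for $4\le n\le7$, its squared sizes sum to at most $2895$.

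For the individual-weighted H\'ajek estimator, $\eta<1.7\times10^{-5}$ and $\delta<0.48$, so $\Lambda<1.00001$. If we add indicators for the three size classes, the leverage of a household is its share of the students in its class. Hence
\[
\kappa\le\frac1{3169}+\frac1{557}+\frac{2895}{645^2}<0.0091,
\]
and Proposition~\ref{p:size}(b) gives $\Lambda<1.014$. In both analyses the adjusted standard error is within one percent of the ordinary jackknife. The guarantee holds for every outcome, including the heavily skewed raw count of days absent.

\section{Discussion}\label{s:disc}

The exact guarantee for regression in two-stage experiments survives unequal household sizes and fitted covariate coefficients, once HC2 is replaced by a known multiple of the jackknife.

Three questions remain. First, covariates that vary within households are covered only through household summaries or through residuals from a prespecified fit. Fitting them directly gives a household several distinct regression rows, and the proof of Lemma~\ref{l:det} no longer applies. Second, the best limiting constant in~\eqref{e:lev} lies between $\log2$ and $(2+\sqrt3)/4$, and we do not know its value. Third, it would be useful to have similar bounds when households are matched or rerandomized.

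\appendix
\section{Supplementary materials: proofs}

\subsection{Two lemmas}

Both lemmas are versions of known facts, proved here in the form we need. The first is an Efron--Stein inequality for sampling without replacement; compare Bloznelis and G\"otze (2001) and Park and Wager (2026). Define the quadratic form
\[
\cE(g)=\sum_{s\ge1}\gamma_s\|g^{[s]}\|^2\ \ge\ \Var(g).
\]

\begin{lemma}\label{l:es}
Let $g$ be a function of $S_h$, and let $g^-$ be any function on sets of size $N_h-1$. Then
\[
\frac{\cE(g)}{e_{1-h}}\le\Big(1+\frac1{N_{1-h}}\Big)\,\E\sum_{j\in S_h}\{g(S_h)-g^-(S_h\setminus j)\}^2 .
\]
\end{lemma}

\begin{proof}
Put $k=N_h$ and $k'=N-k$. Join two $k$-sets by an edge when they differ by one swap. The Laplacian of this graph acts on the degree-$s$ component as multiplication by $s(N+1-s)$ (Diaconis and Shahshahani, 1987; Filmus, 2016). Each edge has the form $\{U\cup j,U\cup j'\}$ for a unique $(k-1)$-set $U$. Therefore
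\[
\cE(g)=\frac1{N\binom Nk}\sum_{|U|=k-1}\ \sum_{\substack{j<j'\\ j,j'\notin U}}\{g(U\cup j)-g(U\cup j')\}^2 .
\]
For any $k'+1$ numbers $t_j$ and any $c$, we have $\sum_{j<j'}(t_j-t_{j'})^2\le(k'+1)\sum_j(t_j-c)^2$. Apply this with $c=g^-(U)$, reindex by $S=U\cup j$, and divide by $k'/N$.
\end{proof}

The second lemma is the unbiasedness of least squares under volume sampling (Derezi\'nski and Warmuth, 2018). For a $d$-set $B$, let $X_B$ have rows $\tilde x_i^t$, $i\in B$, and let $p_B=\prod_{i\in B}p_i$. Let $\pi_{h,j}$ be the probability that $S_h$ contains a given $j$-set.

\begin{lemma}\label{l:det}
The numbers $\nu(B)=p_B(\det X_B)^2/\det G$ sum to one, and $L_h=\sum_{B\subseteq S_h}\nu(B)/\pi_{h,d}$. For every fixed vector $a$,
\[
\E\{L_h\,m(S_h;a)\}=\sum_ip_ia_i .
\]
\end{lemma}

\begin{proof}
Let $X_B^a$ be $X_B$ with its first column replaced by $(a_i)_{i\in B}$. Cramer's rule and the Cauchy--Binet formula give
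\[
\det G(S)=\sum_{B\subseteq S}p_B(\det X_B)^2,\qquad
m(S;a)\det G(S)=\sum_{B\subseteq S}p_B\det X_B\det X_B^a .
\]
The second identity also holds when $G(S)$ is singular, because then every $\det X_B$ in the sum is zero. Each $B$ lies in $S_h$ with the same probability $\pi_{h,d}>0$. So the two sums have expectations $\pi_{h,d}\det G$ and $\pi_{h,d}\,m(\{1,\dots,N\};a)\det G$. As the covariates are centered, $m(\{1,\dots,N\};a)=\sum_ip_ia_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Write $m(S_h;a)=\sum_iw_{hi}a_i$, with $w_{hi}=0$ for $i\notin S_h$. Define the first-stage errors and two combinations of them:
\[
f_1=m(S_1;a)-\sum_ip_ia_i,\quad f_0=m(S_0;b)-\sum_ip_ib_i,\quad
\Delta=f_1-f_0,\quad \Gamma=\frac{e_1f_1+e_0f_0}{\sqrt{e_1e_0}} .
\]
Conditioning on $H$ gives $\MSE=\E\Delta^2+\sum_i\sigma_i^2\,\E w_{1i}^2$. Expanding the quadratic form $\cE$ gives
\begin{equation}\label{e:rot}
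\cE(\Delta)+\cE(\Gamma)=\frac{\cE(f_1)}{e_0}+\frac{\cE(f_0)}{e_1}.
\end{equation}

By Lemma~\ref{l:det}, $\E(L_hf_h)=0$. Since $\E L_h=1$, this says $\E f_h=-\Cov(f_h,L_h)$. Substituting $f_1=e_0\Delta+\sqrt{e_1e_0}\,\Gamma$ and $f_0=-e_1\Delta+\sqrt{e_1e_0}\,\Gamma$, we find that the bias is
\begin{equation}\label{e:bias}
\E\Delta=-\Cov(\Delta,\,e_0L_1+e_1L_0)-\sqrt{e_1e_0}\,\Cov(\Gamma,\,L_1-L_0).
\end{equation}
Components of different degrees are orthogonal, so
\[
|\E\Delta|\le\sum_{s\ge1}\big(\sqrt{\alpha_s}\,\|\Delta^{[s]}\|+\sqrt{\beta_s}\,\|\Gamma^{[s]}\|\big).
\]
The Cauchy--Schwarz inequality and~\eqref{e:lambda} now give
\[
(\E\Delta)^2\le\sum_{s\ge1}\big\{(\Lambda\gamma_s-1)\|\Delta^{[s]}\|^2+\Lambda\gamma_s\|\Gamma^{[s]}\|^2\big\}.
\]
(If $\Lambda\gamma_1-1=0$, then $\alpha_1=0$ and that term is absent.) Add $\Var(\Delta)=\sum_{s\ge1}\|\Delta^{[s]}\|^2$ and use~\eqref{e:rot} to obtain
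\begin{equation}\label{e:key}
\MSE\le\Lambda\Big\{\frac{\cE(f_1)}{e_0}+\frac{\cE(f_0)}{e_1}\Big\}+\sum_i\sigma_i^2\,\E w_{1i}^2 .
\end{equation}

Let $J_1(a)$ be $J_1$ computed with $a$ in place of $A$. The coefficient of $A_i$ in $m(S_1;A)-m(S_1\setminus i;A)$ is $w_{1i}$. By independence of the $A_i$,
\[
\E J_1\ge\E J_1(a)+\sum_i\sigma_i^2\,\E w_{1i}^2 .
\]
Lemma~\ref{l:es}, with $g$ and $g^-$ the fitted intercepts, gives $\cE(f_1)/e_0\le(1+1/N_0)\E J_1(a)$ and $\cE(f_0)/e_1\le(1+1/N_1)\E J_0$. Since $\Lambda\ge1$, the right side of~\eqref{e:key} is at most $\Lambda\,\E\VJ$. \qed

\subsection{Proof of Proposition~\ref{p:size}}

(a) With $P=p(S_1)$ we have $L_1=P/e_1$ and $L_0=(1-P)/e_0$. The variance of a simple random sample total is $\Var(P)=e_1e_0\eta$. Hence $\alpha_1=\delta\eta$ and $\beta_1=\eta$, and~\eqref{e:lambda} reads
\[
\frac{\delta\eta}{\lambda-1}+\frac\eta\lambda\le1 .
\]
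Clearing denominators gives the quadratic. If $\delta\eta=0$, its larger root is $1=\Lambda$. The displayed inequality holds at $\lambda=1+\delta\eta/(1-\eta)$, which gives the first bound. Its left side increases with $\eta$, and at $\eta=1$ the roots are $N_1/N_0$ and $N_0/N_1$. This gives the second.

(b) Expanding the squares shows that
\begin{equation}\label{e:sum}
\alpha_s+\beta_s=e_0\|L_1^{[s]}\|^2+e_1\|L_0^{[s]}\|^2 .
\end{equation}
Since $\lambda\gamma_s-1\ge(\lambda-1)\gamma_s$ and $\gamma_s\ge1$,
\begin{equation}\label{e:upper}
\Lambda\le1+\sum_{s\ge1}\frac{\alpha_s+\beta_s}{\gamma_s}\le1+\sum_{s\ge1}(\alpha_s+\beta_s)=e_0\E L_1^2+e_1\E L_0^2 .
\end{equation}
Let $B,B'$ be independent draws from $\nu$, and let $t=|B\cap B'|$. By Lemma~\ref{l:det}, $\E L_h^2=\E(\pi_{h,2d-t})/\pi_{h,d}^2$. The factors of $\pi_{h,j}=\prod_{l=0}^{j-1}(N_h-l)_+/(N-l)$ are nonincreasing in $l$. Therefore, with $\rho=N_{1-h}/(N_h-d+1)$,
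\[
\frac{\pi_{h,2d-t}}{\pi_{h,d}^2}\le\frac{\pi_{h,d-t}}{\pi_{h,d}}\le(1+\rho)^t .
\]
Let $K$ be the rank-$d$ projection matrix with entries $\sqrt{p_ip_j}\,\tilde x_i^tG^{-1}\tilde x_j$. Then $\nu(B)$ is the principal minor $\det K_B$. For such a distribution, $\Pr(T\subseteq B)=\det K_T$ for every set $T$ (Lyons, 2003). By Hadamard's inequality this is at most $\prod_{i\in T}\ell_i$. Hence
\begin{equation}\label{e:L2}
\E L_h^2\le\E(1+\rho)^t=\sum_T\rho^{|T|}\Pr(T\subseteq B)^2\le\prod_i(1+\rho\ell_i^2)\le\exp(\rho\kappa).
\end{equation}
Substituting in~\eqref{e:upper} proves (b).

(c) The case $d=1$ follows from (a). In general, when $N_1=N_0$, exchanging the arms preserves the design and $L_1+L_0$, and it changes the sign of each $H_i-1/2$. Thus $\alpha_1=0$. At $\lambda=1$, all other denominators in~\eqref{e:lambda} are at least $\gamma_2-1=1-2/N$, and the numerators sum to $\E L_1^2-1$. By~\eqref{e:L2} and~\eqref{e:lev}, this sum is at most $1-2/N$. \qed

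\subsection{Proof of Theorem~\ref{t:neyman}}

Fix an arm and write $S=S_h$, $k=N_h$, $k'=N-k$ and $P=p(S)$. Let $J$, $C$ and $R_h(a)$ be computed from a fixed outcome vector $a$, and write $m(S)=m(S;a)$. We first show that
\begin{equation}\label{e:R}
\cE(m)/e_{1-h}\le\E R_h(a).
\end{equation}
Neither side changes when a constant is added to $a$, so assume $\sum_ip_ia_i=0$. Let $Q(U)=p(U)m(U)$. For $j\in S$ put
\[
D_j(S)=m(S)-m(S\setminus j)=\frac{p_j\{a_j-m(S)\}}{p(S\setminus j)}=\frac{p_j\{a_j-m(S\setminus j)\}}{P}.
\]
Then $J=\sum_jD_j^2$ and $PC=\sum_jp(S\setminus j)D_j^2$. The first fraction shows that $\sum_jp(S\setminus j)D_j=0$, so
\begin{equation}\label{e:down}
\sum_{j\in S}Q(S\setminus j)D_j=\sum_{j\in S}p(S\setminus j)\{m(S)-D_j\}D_j=-PC .
\end{equation}
The second fraction shows that, for $|U|=k-1$,
\[
\sum_{j\notin U}p(U\cup j)D_j(U\cup j)=\sum_{j\notin U}p_j\{a_j-m(U)\}=-m(U).
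\]
Multiply this by $Q(U)$, sum over $U$, and apply~\eqref{e:down}. The result is $\sum_Up(U)m(U)^2=\sum_SP^2C$. Since $p(U)\le(k-1)p_{\max}$,
\begin{equation}\label{e:up}
\sum_S\sum_{j\in S}Q(S\setminus j)^2=(k'+1)\sum_UQ(U)^2\le M\sum_SP^2C,\qquad M=(k'+1)(k-1)p_{\max}.
\end{equation}
Now use Lemma~\ref{l:es} with $g^-(U)=m(U)-cQ(U)$ and $c=1/(Mkp_{\max})$. By~\eqref{e:down} and~\eqref{e:up},
\[
\E\sum_{j\in S}\{D_j+cQ(S\setminus j)\}^2\le\E(J-2cPC+c^2MP^2C)=\E\Big\{J-\frac{u_h(2-u_h)}{M}\,C\Big\}.
\]
Multiplying by $(k'+1)/k'$ proves~\eqref{e:R}.

Given $H$, $R_1$ is a quadratic form in $A$. So $\E R_1=\E R_1(a)+\sum_i\sigma_i^2\,\E R_1(\mathbf 1_i)$, where $\mathbf 1_i$ is the $i$th coordinate vector. Since $w_{1i}$ vanishes when $H_i=0$, the Cauchy--Schwarz inequality gives $(\E w_{1i})^2\le e_1\E w_{1i}^2$. Applying~\eqref{e:R} to $\mathbf 1_i$ then gives
\[
\E R_1(\mathbf 1_i)\ge\Var(w_{1i})/e_0\ge\E w_{1i}^2 .
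\]
Together with~\eqref{e:key} and~\eqref{e:R} for both arms, this proves $\E\widehat V\ge\MSE$.

The bound $\widehat V\le\Lambda\VJ$ is immediate. Since $u_h(2-u_h)/p_{\max}\le N$, nonnegativity follows from $(k'+1)(k-1)J\ge NC$. For $k\ge3$ this holds because $J\ge C$ and $(k'+1)(k-1)\ge N$. For $k=2$ and $S=\{i,j\}$ it holds because $2(N-1)\ge N$ and
\[
J=(w_i^2+w_j^2)(a_i-a_j)^2\ge2w_iw_j(a_i-a_j)^2=2C .
\]
Finally, equal weights give $\Lambda=u_h=1$, $C=s_h^2/k$ and $J=kC/(k-1)$. Then $R_h=C\{(k'+1)k-N\}/\{k'(k-1)\}=C$. \qed

\subsection{Proof of Theorem~\ref{t:sharp}}

Each example has a few large households of a common size, whose total weight tends to a chosen $\omega\in(0,1)$. All other households have size two and all their potential outcomes are zero. Every member of a large household has outcome $a$ when the household is treated and $b$ when it is not. Thus $\sigma_i=0$.

(a) Take one large household, labeled 1, with $\omega=\sqrt{\eta_0}$. Then $\eta\to\eta_0$. Its normalized weight when it is in arm $h$ is a constant $v_h\ge p_1$, and the two intercepts are $av_1H_1$ and $bv_0(1-H_1)$.

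Hence $\Delta$, $\Gamma$, $L_1$ and $L_0$ are affine in $\xi=(H_1-e_1)/\sqrt{e_1e_0}$. Let $y$ and $z$ be the coefficients of $\xi$ in $\Delta$ and $\Gamma$. The map $(a,b)\mapsto(y,z)$ is a linear bijection. By~\eqref{e:bias},
\[
\MSE=y^2+\big(\pm\sqrt{\delta\eta}\,y+\sqrt\eta\,z\big)^2,
\]
where the sign is that of $e_0-e_1$. This form has trace $1+\eta+\delta\eta$ and determinant $\eta$, so its largest eigenvalue is $\Lambda$. Choose $(y,z)$ to be a corresponding unit eigenvector. Then $\MSE=\Lambda$, and~\eqref{e:rot} gives $e_1(av_1)^2+e_0(bv_0)^2=1$. In particular, $a$ and $b$ stay bounded.

Deleting the large household contributes $e_1(av_1)^2+e_0(bv_0)^2=1$ to $\E(J_1+J_0)$. Deleting a small one changes $\htau$ by $O(1/N)$. So $\E\VJ=1+O(1/N)$, which proves the first claim. Letting $\eta_0\uparrow1$ and using Proposition~\ref{p:size}(a) gives the limit of $c_1$.

(b) For the lower bound, take $d\ge2$ large households. Their covariates are the vertices of a regular simplex centered at the origin of $\mathbb R^{d-1}$. The small households have $x_i=0$.

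Consider a set $S$ that contains a small household, as all relevant sets do once $N_1,N_0\ge d+2$. If $S$ omits a large household, the remaining vertices are linearly independent. The fit is then perfect, and the intercept is zero. If $S$ contains every large household, the covariates are centered in $S$, and the intercept is the weighted mean outcome.

Write $\bar e_1=e$, $\bar e_0=1-e$ and $q_h=\omega+(1-\omega)\bar e_h$. Let $I_h$ indicate that all large households are in arm $h$, so that $\E I_h\to\bar e_h^{\,d}$. Deleting a small household again changes $\htau$ by $O(1/N)$. Therefore, uniformly over assignments,
\begin{equation}\label{e:simplex}
\htau-\tau=\omega\Big(\frac{aI_1}{q_1}-\frac{bI_0}{q_0}-a+b\Big)+o(1),\qquad
\E\VJ\to d\,\omega^2\Big(\frac{a^2\bar e_1^{\,d}}{q_1^2}+\frac{b^2\bar e_0^{\,d}}{q_0^2}\Big).
\end{equation}
Take $a=\bar e_1^{\,-d}$ and $b=-\bar e_0^{\,-d}$, and put $W=a-b$. As $\omega\uparrow1$, the limiting bias tends to $2-W$ and the limit of $\E\VJ$ tends to $dW$. Thus $\liminf_Nc_d\ge(W-2)^2/(dW)=\{1+o(1)\}W/d$.

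For the upper bound we use Theorem~\ref{t:main}, \eqref{e:sum} and the first inequality in~\eqref{e:upper}. By Lemma~\ref{l:det}, $L_h$ is a mixture of the functions $g_B=\mathbf 1\{B\subseteq S_h\}/\pi_{h,d}$. Convexity and symmetry give $\|L_h^{[s]}\|\le\|g_B^{[s]}\|$ for any fixed $B$.

The projection of $g_B$ on polynomials of degree at most $s$ is invariant under permutations that preserve $B$. It is therefore the projection on polynomials of degree at most $s$ in $|B\cap S_h|$. This count converges in law to a binomial with full support on $\{0,\dots,d\}$, so the norms of the projections converge. For independent Bernoulli$(\bar e_h)$ variables $Z_i$, the expansion of $\prod_{i\in B}\{1+(Z_i-\bar e_h)/\bar e_h\}$ identifies the limit:
\[
\|g_B^{[s]}\|^2\to\binom ds(\bar e_{1-h}/\bar e_h)^s .
\]
Also $\gamma_s\to s$. Hence, with $T_h\sim\mathrm{Binomial}(d,\bar e_{1-h})$,
\[
\limsup_Nc_d\le1+\sum_{h=0}^1\bar e_{1-h}\,\bar e_h^{\,-d}\;\E\frac{\mathbf 1\{T_h\ge1\}}{T_h}.
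\]
For $t\ge1$ we have $1/t\le1/(t+1)+3/\{(t+1)(t+2)\}$. So the last expectation is at most $1/(d\bar e_{1-h})+3/(d\bar e_{1-h})^2$, and the bound is $\{1+o(1)\}W/d$.

(c) In~\eqref{e:simplex} take $d=2$, $e=1/2$, $a=1$ and $b=-1$, and put $q=(1+\omega)/2$. Each large household has limiting leverage $q$, and each small one has leverage $O(1/N)$. So $\kappa\to2q^2$. Since $I_1+I_0=1$ with limiting probability $1/2$,
\[
\MSE\to\omega^2\big\{\tfrac12(1/q-2)^2+2\big\},\qquad\E\VJ\to\omega^2/q^2 .
\]
The ratio is $4q^2-2q+1/2$. It exceeds one when $q>(1+\sqrt3)/4$, that is, when $2q^2>(2+\sqrt3)/4$.

(d) Take one large household with $a=1$ and $b=0$, and let its size grow with $N$ fixed. Then $v_1\to1$ and $\Var(\htau)\to e_1e_0$. With $v'=(1-v_1)/(N_1-1)$, we have $C_0=0$ and
\[
C_1=H_1v_1^2\Big\{1-v_1+\frac{(N_1-1)v'^2}{1-v'}\Big\}\to0 .
\]
\qed

\subsection{Proof of Proposition~\ref{p:exact}}

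Suppose that $\widetilde V$ satisfies (i), and fix $i$. Set every potential outcome to zero except $Y_{i1}(1,1)=y$ and $Y_{i2}(1,1)=Y_{i2}(0,0)=z$. No assignment reveals both $y$ and $z$. Hence $\E\widetilde V$ and $\E\htau^2$ are each a function of $y$ plus a function of $z$. Also
\[
\tau=p_iy/n_i,\qquad \E\htau=\{(y+z)\E w_{1i}-z\,\E w_{0i}\}/n_i .
\]
Since $\MSE=\E\htau^2-2\tau\E\htau+\tau^2$, there are functions $\phi$ and $\psi$ with
\[
\E\widetilde V-\MSE=\phi(y)+\psi(z)+2p_i(\E w_{1i}-\E w_{0i})\,yz/n_i^2 .
\]
This vanishes at $y=0$, so $\psi$ is constant. It is nonnegative at $y=1$ for every $z$, so $\E w_{1i}=\E w_{0i}$. Dividing by $p_i$ and summing over $i$ gives
\begin{equation}\label{e:jensen}
\E\{N_1/p(S_1)\}=\E\{N_0/p(S_0)\}.
\end{equation}
Suppose that $N_1\ne N_0$. A uniform set of the smaller size can be drawn as a uniform subset of a uniform set of the larger size. Its average weight then has conditional mean equal to the average weight of the larger set. If the weights are unequal, this conditional distribution is nondegenerate with positive probability. Strict convexity of $t\mapsto1/t$ contradicts~\eqref{e:jensen}, so (ii) holds.

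Conversely, equal weights are covered by Theorem 5.1 of Basse and Feller. So let $N_1=N_0$ and $P=p(S_1)$. Direct expansion gives
\[
\frac{f_1^2}{1-P}+\frac{f_0^2}{P}-(f_1-f_0)^2=\frac{\{\sum_{i\in S_1}p_i(a_i-b_i-\tau)\}^2}{P(1-P)} .
\]
Write $\E\{f_1^2/(1-P)\}=\sum_{i,j}t_{ij}a_ia_j$, where the $t_{ij}$ depend only on the weights. By symmetry, $\E(f_0^2/P)=\sum_{i,j}t_{ij}b_ib_j$ and $\E w_{1i}=\E w_{0i}$. Considering $H_i=1$ and $H_i=0$ separately shows that
\[
(w_{1i}-p_i)^2/(1-P)=w_{1i}^2-p_iw_{1i}+p_iw_{0i},
\]
so $t_{ii}=\E w_{1i}^2$. It follows that the statistic
\[
\sum_{i,j\in S_1}\frac{t_{ij}A_iA_j}{\Pr(i,j\in S_1)}+\sum_{i,j\in S_0}\frac{t_{ij}b_ib_j}{\Pr(i,j\in S_0)}
\]
has expectation $\MSE+\E[\{\sum_{i\in S_1}p_i(a_i-b_i-\tau)\}^2/\{P(1-P)\}]$. This proves (i). \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Basse, G. and A. Feller (2018). Analyzing two-stage experiments in the presence of interference. \emph{Journal of the American Statistical Association} 113. arXiv:1608.06805.

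Bloznelis, M. and F. G\"otze (2001). Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. \emph{Annals of Statistics} 29.

Chang, H., J. Middleton, and P. M. Aronow (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92.

Derezi\'nski, M. and M. Warmuth (2018). Reverse iterative volume sampling for linear regression. \emph{Journal of Machine Learning Research} 19.

Diaconis, P. and M. Shahshahani (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM Journal on Mathematical Analysis} 18.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9.

Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electronic Journal of Combinatorics} 23.

Freedman, D. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics} 40.

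Hansen, B. E. (2022). Jackknife standard errors for clustered regression. Working paper, University of Wisconsin.

Harshaw, C., J. Middleton, and F. S\"avje (2026). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

Hartley, H. O. and A. Ross (1954). Unbiased ratio estimators. \emph{Nature} 174.

Hudgens, M. and M. E. Halloran (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103.

Jiang, Z., K. Imai, and A. Malani (2023). Statistical inference and power analysis for direct and spillover effects in two-stage randomized experiments. \emph{Biometrics} 79. arXiv:2011.07677.

Klosin, S. and J. Roth (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7.

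Lyons, R. (2003). Determinantal probability measures. \emph{Publications Math\'ematiques de l'IH\'ES} 98.

Mukerjee, R. and T. Dasgupta (2022). Causal inference from possibly unbalanced split-plot designs: A randomization-based perspective. \emph{Statistica Sinica} 32. arXiv:1906.08420.

Park, B. and S. Wager (2026). Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Su, F. and P. Ding (2021). Model-assisted analyses of cluster-randomized experiments. \emph{Journal of the Royal Statistical Society, Series B} 83. arXiv:2104.04647.

Zhao, A. and P. Ding (2022). Reconciling design-based and model-based causal inferences for split-plot experiments. \emph{Annals of Statistics} 50. arXiv:2105.01184.

\endgroup
\end{document}
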